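# Exact Integer Deconvolution of Room Occupancies: How Fast Must the Room Forget?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ebadat, Bottegal, Varagnolo, Wahlberg and Johansson formulate occupancy estimation as integer deconvolution, with either a jump penalty or door constraints, and relax it because it appears intractable. We ask whether measurement noise makes the unrelaxed problem tractable when the impulse response $g$ is not truncated. We assume a fixed room of finite capacity, a frequency response that never vanishes, and white Gaussian noise of fixed positive variance. The mean of the $N$ measurements is arbitrary, so the model may be wrong. If $\sum m|g_m|<\infty$, a pruned dynamic program finds the exact minimizer in $O(N^2)$ expected operations, and in $O(N)$ for stable finite-order rooms. If $g_m=O(m^{-3/2})$, a randomized algorithm finds it with high probability in quasi-polynomial time. The exponent $3/2$ is sharp: for every smaller exponent there is a room for which no algorithm has this guarantee for all means, unless NP has randomized quasi-polynomial algorithms. Without noise, the problem is NP-hard for a fixed room with exponentially decaying response.**

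***Note to Practitioners*—For the usual room models, integrality of the head count does not cause an exponential growth of the expected computing time with the length of the record. The exact estimate can be found by keeping a list of candidate histories whose expected size stays bounded. Our bounds concern the dependence on the record length. Their constants are large when the noise is small or the capacity is high, and the second algorithm is of theoretical interest only. No experiments are reported.**

***Index Terms*—Computational complexity, deconvolution, occupancy estimation, sequence estimation, smoothed analysis.**

## I. Introduction

### A. Motivations and Objective

The estimator of Ebadat *et al.* [1] looks for the integer occupancy pattern that best explains a CO₂ record. Two integer programs arise: [1, (18)] penalizes the number of jumps, and [1, (27)] allows jumps only when the door is open. The authors dismiss an exact solution by appealing to the worst-case hardness of sparse approximation, and solve convex relaxations instead.

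Their programs, however, are special in two ways. The matrix comes from a stable system, which forgets its past, and the data contain Gaussian noise. Our objective is to determine when these two properties make exact estimation tractable. We find that noise is needed, and that in its presence the critical decay of the impulse response is $m^{-3/2}$.

### B. Related Work

For a response of length $p$ and capacity $M$, the Viterbi algorithm is exact and uses $(M+1)^{p-1}$ states [2], [3]. In [1] the response is truncated at $p=50$. Reduced-state methods accept infinite responses but lose optimality [4], while sphere-constrained methods remain exact for finite ones [5]. Polynomial-time recovery at the maximum-likelihood threshold was recently proved for i.i.d. Gaussian matrices, with a signal-to-noise ratio growing like $\log N$ [6].

Penalized problems with real amplitudes can be solved exactly for first-order spike deconvolution [7] and for low-rank or tree-structured matrices [8]. The closest recent result is that of Fattahi and Gómez [9]. For random data and a matrix of fixed bandwidth, they give polynomial-size formulations that are exact with high probability.

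That random linear terms isolate the optimum, and keep dynamic programming lists polynomially small, is known from smoothed analysis [10], [11]. Combining isolation with truncation gives polynomial time, with high probability, for exponentially decaying responses. For power laws, the truncation length must be a power of $N$, and the running time becomes $\exp(N^{\Omega(1)})$.

The exponent $3/2$ is known in statistical physics. It is the Imry–Ma threshold above which a random field destroys long-range order in a chain [12], [13]. Exact ground states of such chains are computable by maximum flow when the couplings are ferromagnetic [14]. We know of no earlier result that makes $3/2$ a computational threshold.

### C. Statement of Contributions

Under the assumptions of Section II, we prove three results.

1. If $\sum m|g_m|<\infty$, the number of histories that an exact forward recursion must keep has all moments bounded independently of $N$ (Theorem 3).
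2. If $g_m=O(m^{-3/2})$, the exact estimate is computable with high probability in quasi-polynomial time (Theorem 6).
3. Under a standard complexity assumption, a guarantee valid for all data means fails for some room at each decay exponent below $3/2$. It also fails for an exponentially decaying room when there is no noise (Theorem 10).

Several ingredients are borrowed. Our pruning test is a relative of dead-end elimination [15], and Lemma 4 extends the isolation argument of [10]. Lemma 7 uses a bound of the type known for the Wills functional [16], [17]. The noisy proximal step is modeled on the proximal sampler [18] and on Hubbard–Stratonovich sampling [19].

### D. Structure of the Manuscript

Section II states the problem. Sections III and IV present the two algorithms, and Section V the hardness results. Section VI concludes, and the Appendix contains the proofs.

## II. Problem Definition and Methodology

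Let $g_0,g_1,\ldots$ be the impulse response, with the one-sample delay removed. Let $G$ be the $N\times N$ lower triangular matrix with $G_{ij}=g_{i-j}$. We observe
$$c=\mu+\sigma\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I).$$
The vector $\mu$ is unknown and arbitrary. It equals $G$ times the true occupancy only if the identified model is exact.

Unlike [1], we impose a capacity $M\ge1$ and put $\mathcal A=\{0,\ldots,M\}$. The estimate is
$$\widehat o=\arg\min_{o\in\mathcal A^N}\ \tfrac12\|c-Go\|^2+\Psi(o).\tag{1}$$
Here $\Psi\not\equiv+\infty$ is a *chain penalty*: a sum of terms with values in $\mathbb R\cup\{+\infty\}$, each depending on one sample or on two consecutive samples. It does not depend on $\varepsilon$. This covers $\lambda\|\Delta o\|_0$, $\lambda\|\Delta o\|_1$, the door constraints, and their combinations.

*Assumption 1:* The response is summable, $\sigma>0$, and
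$$\kappa:=\min_\omega\Big|\sum_m g_me^{-\mathrm i\omega m}\Big|>0 .$$

The quantities $g$, $M$ and $\sigma$ are fixed and known. Constants may depend on them, but never on $N$, $\mu$ or $\Psi$. Operations are arithmetic operations and comparisons on real numbers. Put
$$\tau=\sigma\kappa/2,\qquad \phi=1/(\tau\sqrt{2\pi}),$$
and let $\rho_m$ be any upper bound on $\sum_l|g_lg_{l+m}|$.

*Lemma 2:* Under Assumption 1, problem (1) reduces to $O(1)$ problems
$$\min_{x\in\mathcal A^n}\ J(x):=\tfrac12x^TRx+\Psi(x)-h^Tx,\qquad n\le N,\tag{2}$$
where $\Psi$ is a chain penalty, $R$ is a leading block of $G^TG$, and $|R_{ij}|\le\rho_{|i-j|}$. Moreover, $h$ is distributed as $\bar h+\tau\xi$, with $\xi\sim\mathcal N(0,I)$ independent of $\bar h$.

All our bounds are uniform in $\bar h$. We therefore condition on it and take $h\sim\mathcal N(\bar h,\tau^2I)$. The minimizer is then almost surely unique.

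## III. Rooms With Finite Mean Delay

For a history $u\in\mathcal A^k$, let $V_k(u)$ be the sum of the terms of $J$ that involve only the first $k$ variables. Histories with $V_k=+\infty$ are ignored. Define
$$w_d:=M\sum_{m>d}\rho_m,\qquad D_k(u,u'):=\sum_{j\le k}w_{k-j}|u_j-u'_j| .$$
The distance $D_k$ bounds the advantage that any future can give to one history over another. We say that $u'$ *dominates* $u$ if
$$u'_k=u_k\quad\text{and}\quad V_k(u')+D_k(u,u')<V_k(u).$$

Starting from the empty history, the algorithm repeats two steps:

1. extend every history in $S_{k-1}$ by every value in $\mathcal A$;
2. obtain $S_k$ by deleting each extension that is dominated by another extension.

It returns the cheapest element of $S_n$.

*Theorem 3:* Let Assumption 1 hold and $\sum_m m|g_m|<\infty$. Then $\rho$ can be chosen with $W:=M\sum_m m\rho_m<\infty$. The algorithm always returns a minimizer of (2), and for all $k$ and all integers $q\ge1$,
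$$\mathbb E|S_k|^q\le(M+1)^q\exp\big(2(M+1)^q\phi W\big).\tag{3}$$
Problem (1) is thus solved exactly in $O(N^2)$ expected operations. If $g$ has a stable finite-order realization, $O(N)$ expected operations suffice.

The reason is that an old sample is unlikely to be so close to a tie that the future can still change it. The next lemma quantifies this with no dependence on the dimension.

*Lemma 4:* Let $X\subseteq\mathcal A^k$, $\Phi:X\to\mathbb R$ and $v\in[0,\infty)^k$. Let $h$ have independent entries with densities at most $\phi$. Let $U$ be the set of $u\in X$ such that
$$\Phi(u)-h^Tu\le\Phi(u')-h^Tu'+\sum_jv_j|u_j-u'_j|\quad\text{for all }u'\in X.\tag{4}$$
Then, for every integer $q\ge1$,
$$\mathbb E|U|^q\le\prod_j\big(1+2(M+1)^q\phi v_j\big).$$

## IV. Rooms With Slowly Decaying Responses

Suppose now that $|g_m|\le C(1+m)^{-\alpha}$ with $\alpha\ge3/2$. For $\alpha\le2$, the total coupling between past and future can be unbounded, and Theorem 3 does not apply. We proceed by bisection instead.

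### A. Splitting the Record

Add variables that $\Psi$ forces to zero, so that $n=2^\ell\ge N$ with $\ell\ge2$. Give them independent $\mathcal N(0,\tau^2)$ entries of $h$. Move the diagonal of $R$ into $\Psi$, and consider the binary tree of dyadic subintervals of $\{1,\ldots,n\}$. Write $P_j$ for the $j$th column of $P$, and $\|x\|_P^2=x^TPx$.

*Lemma 5:* One can assign a symmetric matrix $Q_I$ to each node $I$, with $Q_I=R$ at the root, and a matrix $P_I\succeq0$ to each internal node, such that
$$Q_I+P_I=Q_{I'}\oplus Q_{I''},\qquad \frac M\tau\sum_j\|(P_I)_j\|\le b .\tag{5}$$
Here $I',I''$ are the children of $I$, and $b\ge1$ is the same for all nodes. We can take $b=O(1)$ if $\alpha>3/2$, and $b=O(\ell)$ if $\alpha=3/2$.

### B. The Estimator

The procedure $\mathrm{Solve}(I,\Psi,h)$ seeks the minimizer of
$$J(x)=\Phi(x)-h^Tx,\qquad \Phi(x):=\tfrac12x^TQ_Ix+\Psi(x).$$
At a leaf it tries all values. At an internal node, put $P=P_I$. The subroutine $\mathrm{Prox}(y)$ seeks the minimizer of
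$$\Phi(x)+\tfrac12\|x\|_P^2-y^Tx.\tag{6}$$
By (5), this problem separates once the last variable of $I'$ is fixed. For each feasible value of that variable, Prox calls Solve on both children, and it keeps the best result. Feasibility depends only on $\Psi$ and is checked by the Viterbi algorithm.

For sufficiently large constants $C_0$ and $C_1$, set
$$\Lambda=C_0b^2\ell^2,\quad T=\lceil C_1\Lambda\rceil,\quad K=\lceil\Lambda e^{33\Lambda T}\rceil,\quad t_i=2^{-i}M\tau b\sqrt n .$$
A *trial* starts from $z_0=0$ and computes, with independent $\zeta_i\sim\mathcal N(0,t_iP)$,
$$z_i=\mathrm{Prox}(h+Pz_{i-1}+\zeta_i),\qquad i=1,\ldots,T.\tag{7}$$
Solve runs $K$ independent trials and returns the $z_T$ with the smallest cost $J$.

### C. Characterization of the Estimator

*Theorem 6:* Let Assumption 1 hold and $|g_m|\le C(1+m)^{-\alpha}$ with $\alpha\ge3/2$. The estimator above returns the minimizer of (1) with probability $1-O(N^{-\log N})$, taken over the noise and its own random draws. It uses $\exp(O(\log^5N))$ operations if $\alpha>3/2$, and $\exp(O(\log^9N))$ if $\alpha=3/2$. Gaussian draws and matrix square roots count as operations here.

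The difficulty is that the linear term in (7) depends on the noise in a complicated way, so it is not Gaussian. We compare each step with an ideal step started at the unknown minimizer. The following two lemmas control that ideal step.

In both, $h\sim\mathcal N(\bar h,\tau^2I)$, and $P\succeq0$ satisfies the bound in (5). The function $\Phi$ is any deterministic map from $\mathcal A^I$ to $\mathbb R\cup\{+\infty\}$ that is not identically infinite. We write $\widehat x(h)$ for the minimizer of $\Phi(x)-h^Tx$.

*Lemma 7:* For $\theta\in[0,1]$, $r\ge1$ and every measurable $\chi$ with values in $[0,1]$,
$$\sum_{u\in\mathcal A^I}\mathbb E\Big[\mathbb 1\{\widehat x(h+\theta Pu)=u\}\,\chi(h+\theta Pu)\Big]\le2e^{rb^2/2}\big(\mathbb E\chi(h)\big)^{1-1/r}.$$

*Lemma 8:* Let $x^*=\widehat x(h)$, let $t>0$, and let $\zeta\sim\mathcal N(0,tP)$ be independent of $h$. Let $x'$ minimize $J(x)+\frac12\|x-x^*\|_P^2-\zeta^Tx$. Then
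$$\mathbb E\exp\big(\|x'-x^*\|_P^2/(8t)\big)\le2e^{b^2/2}.$$

*Remark 9:* Theorem 6 does not rely on infinite precision. Fix the draws $\zeta$. Every comparison between distinct candidates $x,x'$ tests the sign of $(x-x')^Th$ plus a constant. The constant is determined by the position in the recursion, by $x$ and $x'$, and by at most $\ell$ current iterates. There are $\exp(O(n\ell))$ such expressions, and each has density at most $\phi$. With probability $1-2^{-\Omega(n^2)}$, none is smaller than $2^{-n^2}$ in modulus. Polynomially many bits therefore suffice when the inputs are at most exponentially large.

## V. Limits of Exact Estimation

A closed door ties $L$ consecutive samples into one variable, whose linear coefficient receives noise of order $L^{1/2}$. Two such variables at distance of order $L$ can be coupled with strength $L^{2-\alpha}$. For $\alpha<3/2$ the coupling prevails, and it can encode a hard problem.

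In this section, algorithms are Turing machines with access to the digits of $c$. Both responses below are nonnegative, rational and computable in polynomial time. They satisfy $g_0=1$ and $\sum_{m\ge1}g_m\le1/2$, so that $\kappa\ge1/2$.

*Theorem 10:* Let $M=1$.

1. For every $\alpha\in(1,3/2)$ there is a response with $g_m\le(1+m)^{-\alpha}$ that has the following property for $\sigma=1$. Suppose a randomized quasi-polynomial algorithm solves the door-constrained problem (1) with probability at least $2/3$, for every $N$, every door signal and every $\mu$ with $\|\mu\|_\infty\le4$. Then every problem in NP has a bounded-error randomized quasi-polynomial algorithm.
2. The same holds without doors, for $\Psi=N^2\|\Delta o\|_0$ and means with $\|\mu\|_\infty=O(N^2)$.
3. There is a response with $g_m\le2^{-m}$ for which the door-constrained problem (1) is NP-hard when $\sigma=0$, that is, when $c$ is an arbitrary rational vector.

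*Remark 11:* The hard responses are artificial, so the threshold concerns classes of rooms with a given decay rate, and not each individual room. The hard instances also use model mismatch. We do not prove hardness when $\mu$ is exactly the response to an integer pattern.

## VI. Conclusion

Under Assumption 1 and with finite capacity, the integer programs of [1] can be solved exactly in linear expected time for every stable finite-order room. They remain solvable in quasi-polynomial time, with high probability and whatever the model error, down to the decay rate $m^{-3/2}$. Under a standard complexity assumption, this rate cannot be lowered.

Two questions remain open: whether polynomial time is possible for $3/2\le\alpha\le2$, and whether an exactly specified model moves the threshold.

## Appendix

### Proof of Lemma 2

Choose $n_0$ with $\sum_{m>n_0}|g_m|\le\kappa/2$, and put $n=N-n_0$. Records with $N\le n_0$ are searched exhaustively.

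Let $x$ vanish after time $n$. By Parseval's identity, $\|g*x\|\ge\kappa\|x\|$. The part of $g*x$ after time $N$ involves only lags larger than $n_0$, so its norm is at most $\kappa\|x\|/2$. Hence the leading $n\times n$ block $R$ of $G^TG$ satisfies $R\succeq(\kappa^2/4)I$. Also,
$$R_{ij}=\sum_{l=0}^{N-j}g_lg_{l+j-i}\qquad(i\le j),\tag{8}$$
which gives $|R_{ij}|\le\rho_{j-i}$.

Enumerate the at most $(M+1)^{n_0}$ feasible values $y$ of the last $n_0$ samples. Each gives a problem (2), in which $h$ consists of the first $n$ entries of $G^T(c-G(0,y))$. This vector is Gaussian with covariance $\sigma^2R\succeq\tau^2I$, so it has the stated decomposition. ∎

### Proof of Lemma 4

Let $B(v)$ be the supremum of $\mathbb E\prod_{l=1}^q|U_l|$ over all choices of $q$ pairs $(X_l,\Phi_l)$. The sets $U_l$ are defined by (4) with the same $h$ and $v$. Minimizers are almost surely unique, so $B(0)\le1$. Let $v'$ be $v$ with its $j$th entry set to zero. It suffices to prove
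$$B(v)\le\big(1+2(M+1)^q\phi v_j\big)B(v').\tag{9}$$

Condition on all entries of $h$ except $h_j$. The inequalities (4) for $u\in X_l$ are of two kinds.

- Those with $u'_j=u_j$ involve neither $h_j$ nor $v_j$. They say that $u\in U_l^{a}$, where $a=u_j$ and $U_l^a$ is the set (4) for $\{x\in X_l:x_j=a\}$ with weights $v'$.
- The others, after division by $|u_j-u'_j|$, say that $h_j\in[\beta_u^--v_j,\ \beta_u^++v_j]$. The possibly infinite numbers $\beta_u^\pm$ do not depend on $h_j$ or $v_j$.

Consider a $q$-tuple that satisfies the inequalities of the first kind. Intersecting its $q$ intervals, we see that it belongs to $U_1\times\cdots\times U_q$ exactly when $h_j\in[\beta^--v_j,\beta^++v_j]$, for some $\beta^\pm$. This event has probability at most
$$\Pr(\beta^-\le h_j\le\beta^+)+2\phi v_j,$$
also when $\beta^->\beta^+$.

Sum over the tuples and take expectations. The first terms add up to $\mathbb E\prod_l|U_l|$ for the weights $v'$, which is at most $B(v')$. The second terms add up to
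$$2\phi v_j\sum_{a_1,\ldots,a_q\in\mathcal A}\mathbb E\prod_l|U_l^{a_l}|\le2\phi v_j(M+1)^qB(v').$$
This proves (9). ∎

### Proof of Theorem 3

*i) Exactness.* Suppose that $u'$ dominates $u$ at time $k-1$, and that $V_k(u,a)<\infty$. Appending $a$ to both histories changes their cost difference by at most $M\sum_j\rho_{k-j}|u_j-u_j'|$. Since $w_{k-1-j}=w_{k-j}+M\rho_{k-j}$, it reduces their distance by exactly this amount. So $(u',a)$ dominates $(u,a)$, and every undominated history extends an undominated one.

By the triangle inequality, domination is a strict partial order. Every dominated history is therefore dominated by an undominated one. By induction, $S_k$ is the set of all undominated histories of length $k$. A minimizer of $J=V_n$ is undominated, so it lies in $S_n$.

*ii) List size.* With $\rho_m=\sum_l|g_lg_{l+m}|$, we have $\sum m\rho_m\le\|g\|_1\sum m|g_m|<\infty$. Also $\sum_{d\ge0}w_d=W$. The elements of $S_k$ with a given last entry form a set (4) with $v_j=w_{k-j}$. Lemma 4 and Minkowski's inequality give (3).

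*iii) Cost.* The quantities $R$, $h$ and $w$ are computed in $O(N^2)$ operations; only lags below $N$ matter. Step $k$ costs $O(k|S_{k-1}|^2)$. The bound (3) with $q=2$ gives $O(N^2)$ in expectation.

Now let $g_m=CF^mB$ with $F$ stable. Choose $\rho_m=\rho_0\vartheta^m$ with $\vartheta<1$. The distance of each pair is then updated in $O(1)$ operations, by $D_k=\vartheta D_{k-1}+w_0|u_k-u'_k|$. By (8),
$$R_{ij}=B^TO_jF^{j-i}B,\qquad O_j:=\sum_{l=0}^{N-j}(F^l)^TC^TCF^l .$$
The matrices $O_j$ and the vector $h$ are obtained by linear-time recursions. Store each history as a back-pointer together with the state $\sum_jF^{k-j}Bu_j$. Then $V_k$ is also updated in $O(1)$ operations, and step $k$ costs $O(|S_{k-1}|^2)$. ∎

### Proof of Lemma 5

*i) Initial pieces.* We can take $\rho_m=O((1+m)^{-\alpha})$. For $L=1,2,4,\ldots,n/2$, consider the windows $\{(p-1)L+1,\ldots,(p+1)L\}$ with $1\le p<n/L$. Given $i\ne j$, let $L$ be the smallest power of two with $L\ge|i-j|$, capped at $n/2$. Assign the entries $R_{ij}$ and $R_{ji}$ to one window of length $2L$ that contains both indices.

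This writes $R$ as a sum of symmetric *pieces*, one for each window. Define the *size* of a piece $B$ on a window $Z$ as $|Z|^{1/2}\|B\|_F$. A piece on a window of length $2L$ has entries $O(L^{-\alpha})$, and hence size $O(L^{3/2-\alpha})$.

*ii) Splitting a piece.* Partition a piece according to the halves of its window, and define
$$B=\begin{bmatrix}B_1&H\\H^T&B_2\end{bmatrix},\qquad P^B:=\begin{bmatrix}(HH^T)^{1/2}&-H\\-H^T&(H^TH)^{1/2}\end{bmatrix}.$$
The singular value decomposition of $H$ shows that $P^B\succeq0$ and $\|P^B\|_F=2\|H\|_F\le\sqrt2\|B\|_F$. By Cauchy–Schwarz, the column norms of $P^B$ sum to at most $\sqrt2$ times the size of $B$.

The matrix $B+P^B$ is block diagonal, and we regard its blocks as two new pieces. Each has Frobenius norm at most $\|B_i\|_F+\|H\|_F\le\sqrt2\|B\|_F$, on a window half as long. Thus splitting does not increase size.

*iii) The recursion.* Traverse the tree from the root. At node $I$, let $Q_I$ be the sum of the current pieces in $I$. Split every piece whose window crosses the midpoint of $I$, and let $P_I$ be the sum of the corresponding matrices $P^B$.

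Every window of length at least two consists of two adjacent tree intervals of equal length. The cut between them is made before any cut inside them. Hence pieces are always cut in the middle, and the identity in (5) holds.

At most two initial windows of each length contain a given cut. Each of them contributes at most one current piece that crosses this cut. Therefore $\sum_j\|(P_I)_j\|=O(\sum_LL^{3/2-\alpha})$, where $L$ runs over $\ell$ powers of two. ∎

### Proof of Lemma 7

Let $f$ be the density of $h$, and put
$$Y(y):=\exp\Big(M\tau^{-2}\sum_j|P_j^T(y-\bar h)|\Big).$$
Expanding the square gives $f(y-\theta Pu)\le Y(y)f(y)$ for all $u\in\mathcal A^I$. Substitute $y=h+\theta Pu$ in the $u$th term of the sum. The sets $\{y:\widehat x(y)=u\}$ are disjoint up to null sets, so the sum is at most $\mathbb E[Y(h)\chi(h)]$.

We have $\log Y(h)=\sum_jb_j|Z_j|$, where the $Z_j$ are standard normal, possibly dependent, and $b_j=M\|P_j\|/\tau$. Since $\sum_jb_j\le b$, Jensen's inequality with weights proportional to $b_j$ gives
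$$\mathbb EY^r\le\mathbb Ee^{rb|Z|}\le2e^{r^2b^2/2}.$$
Hölder's inequality and $0\le\chi\le1$ complete the proof. ∎

### Proof of Lemma 8

For feasible $x$, define
$$\Xi_\zeta(x):=\zeta^T(x-x^*)-\tfrac14\|x-x^*\|_P^2-\big(J(x)-J(x^*)\big).$$
Comparing $x'$ with $x^*$ gives $\frac14\|x'-x^*\|_P^2\le\Xi_\zeta(x')$. It suffices to bound $\mathbb E\exp(\max_x\Xi_\zeta(x)/(2t))$.

Fix $h$ and split the expectation according to the maximizer $u$. Since $J(u)\ge J(x^*)$,
$$e^{\Xi_\zeta(u)/(2t)}\le\exp\big(a^T\zeta-\tfrac t2\|a\|_P^2\big),\qquad a:=\frac{u-x^*}{2t}.$$
The right side is the likelihood ratio that shifts $\zeta$ by $tPa=\frac12P(u-x^*)$. Hence
$$\mathbb E_\zeta\,e^{\max\Xi_\zeta/(2t)}\le\sum_u\Pr_\zeta\Big(u\text{ maximizes }\Xi_{\zeta+\frac12P(u-x^*)}\Big).$$
In the shifted function, the terms containing $x^TPx^*$ cancel. The event on the right says that $u$ minimizes
$$\Phi(x)+\tfrac14\|x\|_P^2-\zeta^Tx-\big(h+\tfrac12Pu\big)^Tx ,$$
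in which $x^*$ no longer appears. Now fix $\zeta$ and average over $h$. Apply Lemma 7 to the function $\Phi+\frac14\|\cdot\|_P^2-\zeta^T(\cdot)$, with $\theta=\frac12$, $\chi=1$ and $r=1$. ∎

### Proof of Theorem 6

Let $\delta_s$ be the supremum of the failure probability of Solve over all nodes of height $s$, all feasible chain penalties and all means $\bar h$. Then $\delta_0=0$. Fix an instance of height $s\ge1$, and let $x^*$ be its minimizer.

Call step $i$ of (7) *good* if
$$\|z_i-x^*\|_P^2\le16\Lambda t_i,$$
and if in addition $z_i=x^*$ when $i=T$. By (5), $\|z_0-x^*\|_P^2\le t_0$. The *ideal* step $i$ is (7) with $z_{i-1}$ replaced by $x^*$.

*i) The recursive calls of the ideal step succeed.* Let $\chi(y)$ be the probability that $\mathrm{Prox}(y+\zeta_i)$ is not exact. Given $\zeta_i$, the vector $h+\zeta_i$ is Gaussian with covariance $\tau^2I$. Prox makes at most $2(M+1)$ calls, with deterministic penalties. Hence $\mathbb E\chi(h)\le2(M+1)\delta_{s-1}$.

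The point $x^*$ minimizes $J(x)+\frac12\|x-x^*\|_P^2$, and so it minimizes (6) for $y=h+Px^*$. Thus $\mathbb E\chi(h+Px^*)$ is at most the sum in Lemma 7 for the function $\Phi+\frac12\|\cdot\|_P^2$ and $\theta=1$. Taking $r=\ell$, the ideal call of Prox is inexact with probability at most
$$\eta:=4(M+1)e^{\ell b^2/2}\delta_{s-1}^{1-1/\ell}.$$

*ii) The ideal step is good.* If Prox is exact, the ideal step returns the point $x'$ of Lemma 8. By Markov's inequality,
$$\Pr\big(\|x'-x^*\|_P^2>16\Lambda t_i\big)\le2e^{b^2/2-2\Lambda}\le e^{-\Lambda}.$$

For $i=T$, note that $J(x')-J(x^*)\le M\|\zeta_T\|_1$. Put $\gamma=e^{-\Lambda}/(4(M+1)\phi n)$, and apply Lemma 4 with $q=1$ and all weights equal to $\gamma$. The set $U$ contains every $x$ with $J(x)\le J(x^*)+\gamma$. So such an $x\neq x^*$ exists with probability at most
$$\mathbb E|U|-1\le\exp(e^{-\Lambda}/2)-1\le e^{-\Lambda}.$$
Moreover, $\mathbb E\|\zeta_T\|_1\le(t_Tn\operatorname{tr}P)^{1/2}$ and $\operatorname{tr}P\le\tau b/M$. Since $n,b\le e^\Lambda$, a constant $C_1$ depending only on $M$ and $\tau$ ensures $\Pr(M\|\zeta_T\|_1>\gamma)\le e^{-\Lambda}$.

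Each ideal step therefore fails to be good with probability at most $\eta+3e^{-\Lambda}$. Call $h$ *regular* if, given $h$, each ideal step is good with probability at least $1/2$. By Markov's inequality and a union bound,
$$\Pr(h\text{ is not regular})\le2T(\eta+3e^{-\Lambda}).$$

*iii) The actual steps.* Fix a regular $h$. Suppose that $a:=z_{i-1}-x^*$ satisfies $\|a\|_P^2\le16\Lambda t_{i-1}=32\Lambda t_i$. The actual step is the ideal step with $\zeta_i$ shifted by $Pa$. The likelihood ratio of this shift is
$$\mathcal L=\exp\big(a^T\zeta_i/t_i-\|a\|_P^2/(2t_i)\big),$$
and $\mathbb E\mathcal L^{-1}=\exp(\|a\|_P^2/t_i)$ under the ideal law. By Cauchy–Schwarz,
$$\Pr(\text{actual step good})\ge\frac{\Pr(\text{ideal step good})^2}{\mathbb E\mathcal L^{-1}}\ge\tfrac14e^{-32\Lambda}\ge e^{-33\Lambda}.$$
A trial thus ends at $x^*$ with probability at least $e^{-33\Lambda T}$. All $K$ trials miss $x^*$ with probability at most $e^{-\Lambda}$. Consequently,
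$$\delta_s\le2T\eta+7Te^{-\Lambda}.$$

*iv) Solving the recursion.* Put $\bar\delta_s=\max(\delta_s,e^{-\Lambda})$. Then
$$\bar\delta_s\le15T(M+1)e^{\ell b^2/2}\,\bar\delta_{s-1}^{\,1-1/\ell}.$$
Since $(1-1/\ell)^\ell\ge1/4$,
$$\log\bar\delta_\ell\le-\Lambda/4+\ell^2b^2/2+\ell\log\big(15T(M+1)\big)\le-\ell^2$$
for $C_0$ large enough. A union bound over the problems of Lemma 2 gives the stated probability.

Each call of Solve makes at most $2(M+1)KT=\exp(O(\Lambda^2))$ recursive calls, and the depth is $\ell$. The total cost is $\exp(O(b^4\ell^5))$. Lemma 5 gives the two bounds. ∎

### Proof of Theorem 10

*i) A universal graph.* For $v=2^{2^s}$, let $r=\lfloor\sqrt{v/2}\rfloor$. The vertices of the graph $H_v$ are the pairs formed by an index in $\{1,\ldots,r\}$ and a literal of one of $r$ Boolean variables. Add isolated vertices to reach $v$ in total. Join two pairs if they share the index or have complementary literals.

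A formula in conjunctive normal form with $k\le r$ clauses and at most $r$ variables selects an induced subgraph, with one vertex for each occurrence of a literal. The formula is satisfiable if and only if this subgraph has an independent set of size $k$. This is the classical reduction [20], and $v$ can be chosen polynomial in the size of the formula.

*ii) The room.* Increasing $\alpha$ if necessary, assume that it is rational. Fix an integer $\nu\ge5$ with $(\alpha-1)\nu>2$ and $(3/2-\alpha)\nu>6$. For each $v$, put
$$L=v^\nu,\qquad N=16Lv^3,\qquad A=2^{-\lceil\alpha\log_2N\rceil},\qquad p_a=a+2va^2\quad(1\le a\le v).$$
For $a<b$, the difference $p_b-p_a$ determines $b-a$ and $b^2-a^2$, and hence the pair $(a,b)$.

Set $g_m=A$ whenever $|m-4L(p_b-p_a)|<L$ for an edge $a<b$ of $H_v$. Do this for all $s\ge s_0$, and set the remaining coefficients to zero, except $g_0=1$. Stage $v$ uses only lags in $(3L,N)$, and earlier stages use only lags below $L$. Thus the stages are disjoint, and $g_m\le(1+m)^{-\alpha}$. For large $s_0$, we have $\sum_{m\ge1}g_m\le\sum_vN^{1-\alpha}\le1/2$.

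*iii) The couplings.* Take a record of length $N$, and let $R=G^TG$, whose entries are nonnegative. Define
$$I_a=\{4Lp_a+1,\ldots,4Lp_a+L\},\qquad \Gamma_{ab}=\sum_{i\in I_a,\,j\in I_b}R_{ij},\qquad\Theta=AL^2 .$$
Let $a<b$, $i\in I_a$ and $j\in I_b$. If $ab$ is an edge, the term $l=0$ in (8) equals $A$, so $\Gamma_{ab}\ge\Theta$.

Suppose that $ab$ is not an edge. For $l<L$, the lag $l+j-i$ differs from $4L(p_b-p_a)$ by less than $2L$, so $g_{l+j-i}=0$. For $l\ge L$, both factors in (8) are at most $A$. Hence $0\le\Gamma_{ab}\le NA\Theta$.

*iv) The instance.* Given a formula, call the blocks $I_a$ of its subgraph *selected*. Call the maximal intervals outside them *gaps*. There are at most $v+1$ gaps, each of length at least $L$. Open the door only at the boundaries of the selected blocks.

Define $\bar h_j=-1$ on the gaps and $\bar h_j=(\Gamma_{aa}+\Theta)/(2L)$ on a selected block $I_a$. Take $\mu=G^{-T}\bar h$. Since $\Gamma_{aa}\le9L/4$ and $\Theta\le L$, we have $\|\bar h\|_\infty\le2$. A Neumann series then gives $\|\mu\|_\infty\le4$.

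Up to a constant, the cost is $\frac12o^TRo-h^To$ with $h=\bar h+G^T\varepsilon$. The sum of $G^T\varepsilon$ over an interval $Z$ has standard deviation at most $\frac32|Z|^{1/2}$. By Chebyshev's inequality, with probability $1-O(v/L)$ the sum of $h$ over every gap is negative. Since $R$ is entrywise nonnegative, the minimizer then vanishes on the gaps.

Let $x_a\in\{0,1\}$ be the occupancy on the selected block $I_a$. The remaining cost is
$$\sum_{\text{edges }ab}\Gamma_{ab}x_ax_b-\frac\Theta2\sum_ax_a+\mathcal E(x),\tag{10}$$
where $\mathcal E$ collects the non-edges and the noise. By the choice of $\nu$,
$$\frac{\mathbb E\max_x|\mathcal E(x)|}{\Theta}\le v^2NA+\frac{3v\sqrt L}{2\Theta}=O\big(v^{2-(\alpha-1)\nu}+v^{6-(3/2-\alpha)\nu}\big)\to0 .$$
So $\max|\mathcal E|<\Theta/4$ with probability $1-o(1)$.

Let $k^*$ be the independence number of the subgraph. A vertex set spanning $e$ edges has at most $k^*+e$ elements. Its cost in (10), without $\mathcal E$, is at least $\Theta(e-k^*)/2$. Every set other than a maximum independent set therefore costs at least $\Theta/2$ more than the optimum $-\Theta k^*/2$. With probability $1-o(1)$, the minimizer of (1) is a maximum independent set.

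The instance has polynomial size, and the Gaussian digits read by the algorithm can be simulated with negligible error. This proves part 1.

*v) The jump penalty.* Remove the door constraints and put $\lambda=N^2$. Change $\bar h$ to $-4\lambda$ on the gaps, and add $\lambda$ to it at both end samples of every selected block. With probability $1-o(1)$, $\|G^T\varepsilon\|_1\le\lambda/2$.

Setting an occupied gap sample to zero gains at least $7\lambda/2$ and adds at most two jumps. So the minimizer vanishes on the gaps. The added linear terms then cancel the penalty at the block boundaries. Setting a nonconstant block to zero saves at least $\lambda$ and loses at most $2L+\lambda/2<\lambda$. Hence all blocks are constant, and the cost is again (10). This proves part 2.

*vi) No noise.* Repeat steps ii)–iv) with $A=2^{-N}$ and $\sigma=0$. Then $g_m\le2^{-m}$, and $\max|\mathcal E|\le v^2NA\Theta<\Theta/4$ holds deterministically. All numbers have polynomially many bits. This proves part 3. ∎
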